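# SHROUD: Synchronization Horizons for Rotations Obtained from Unipotent Deformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Group synchronization recovers rotations at the vertices of a graph from noisy measurements of their ratios along the edges. The known criteria for recovery at constant noise depend on the graph and do not distinguish between continuous groups. We prove that the group matters. For $SO(d)$ with $d\ge3$, on the planar grid or any graph of quadratic growth, the correlation of the best estimator with the truth decays exponentially with distance, at every positive Gaussian noise level $\sigma$. The decay length is at most $\exp(O(1/\sigma^2))$ as $\sigma\to0$, and a multiscale spectral estimator attains this order on the grid. For $SO(2)$ at small noise, the decay on the same grid is only polynomial. Consequently there is a bounded-degree graph on which planar rotations can be synchronized at constant noise, while spatial rotations cannot be synchronized at any positive noise. The proof rests on a resistance bound that improves itself from one scale to the next when the group is non-commutative.

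## 1 Introduction

A network of cameras or sensors is a graph with an unknown orientation at every vertex. Neighbours measure their relative orientation, and a few anchors know their own. Errors accumulate along a path and average out over parallel paths. The basic statistical question is how far from the anchors an orientation can still be learned.

Abbe et al. (2018) studied this question on grids. In three or more dimensions, recovery at small constant noise extends to all distances, for every compact group. In two dimensions it does so for finite groups, and a Mermin–Wagner argument shows that it fails for $SO(2)$. Arguments of that kind rotate the unknowns about one fixed axis, so they see only a commutative subgroup and give at best a power law. Two questions remain. How fast is information about three-dimensional rotations lost in the plane? Does the class of graphs that allow recovery depend on which continuous group is being synchronized?

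We answer both. Let $q(x,y)\in[0,1]$ be the fraction of the variance of the relative rotation between $x$ and $y$ that the measurements explain. Our central result (Theorem 3.2) gives, on $\mathbb Z^2$, for $d\ge3$ and every $0<\sigma\le1$,

$$
q(x,y)\le 2e^{-\operatorname{dist}(x,y)/\xi},\qquad \xi=\exp\big(O(d/\sigma^2)\big).
$$

The mechanism is as follows. An estimator must be sensitive to the measurements across every cut between $x$ and $y$. In a non-commutative group, its sensitivity to one measurement has an axis, expressed in the frame of that edge. The derivative of the estimator is therefore itself an estimator of a local frame. If local frames are hard to learn, these derivatives have large variance, which makes frames harder to learn at the next scale.

Our contributions are:

- **Exponential decay at every noise level.** We prove a self-improving resistance inequality on arbitrary graphs (Theorem 3.1) and deduce exponential decay on all graphs of quadratic growth (Theorem 3.2).
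- **The order of the horizon.** On $\mathbb Z^2$, for fixed $d\ge3$, the decay length is $\exp(\Theta(1/\sigma^2))$ (Theorem 4.1).
- **A separation between continuous groups.** One bounded-degree graph is synchronizable for $SO(2)$ and for no $SO(d)$ with $d\ge3$ (Theorem 4.3). No criterion that ignores the group can therefore be both necessary and sufficient.

## 2 Related Work

**Recovery at constant noise.** The closest work is Abbe et al. (2018), whose positive result uses the unpredictable paths of Benjamini, Pemantle and Peres (1998). Garban and Spencer (2022) used that method to prove continuous symmetry breaking on the Nishimori line in three or more dimensions. Information-percolation bounds (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020) give exponential decay on the grid when the noise is large. To our knowledge, no decay faster than a power law was known for rotation synchronization at small noise.

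**Resistance bounds and relaxations.** The Cramér–Rao bound for rotations is governed by the Laplacian pseudoinverse, and hence by effective resistance (Boumal et al., 2014). Spectral, semidefinite and low-rank methods are analysed by Singer (2011), Zhong and Boumal (2018), Ling (2020), and McRae and Boumal (2024). Our impossibility results apply to every estimator. They use the higher-derivative variance bounds of Bhattacharyya (1946), with an additional gain in each term.

**Two-dimensional spin systems.** McBryan and Spencer (1977) proved power-law upper bounds by complex rotations, and Fröhlich and Spencer (1981) proved power-law lower bounds for the XY ferromagnet. Polyakov (1975) predicted exponential decay at all temperatures under non-commutative symmetry, and Kupiainen (1980) proved it when the number of components is large in terms of the temperature. Theorem 3.2 establishes the Bayesian, or Nishimori-line, counterpart of this prediction. It makes no assertion about the ferromagnet. We borrow the complex deformation of McBryan and Spencer, taking it in a nilpotent direction, and the sprinkled renormalization familiar from percolation. Our estimator adapts the block averaging of Bałaban (1985).

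## 3 Methodology

The argument has three steps: a reduction to $SU(2)$, an inequality that compares two scales, and an iteration. Proofs are collected in Appendix A, with a roadmap in Table 1.

### 3.1 Model and Overlap

Let $G=(V,E)$ be a connected, locally finite graph with arbitrarily oriented edges. The unknowns $Z_v$ are independent and Haar distributed in $SO(d)$. We observe

$$
Y_{uv}=Z_uZ_v^\top+\sigma W_{uv},\qquad uv\in E,
$$

where all entries of the matrices $W_{uv}$ are independent standard Gaussians. For a set $B$ of anchors, the *overlap* is

$$
q(x,B)=\tfrac1d\,\mathbb E\big\|\mathbb E[Z_x\mid Y,Z_B]\big\|^2,
$$

with $\|\cdot\|$ the Frobenius norm. It increases with $B$, and the minimal mean squared error for $Z_x$ is $d(1-q(x,B))$. We write $q(x,y)$ when $B=\{y\}$. This equals $\frac1d\mathbb E\|\mathbb E[Z_xZ_y^\top\mid Y]\|^2$.

An infinite graph is *synchronizable* for $SO(d)$ if there are $\sigma>0$ and $x\in V$ such that $\inf_\Omega q(x,V\setminus\Omega)>0$, where $\Omega$ ranges over finite sets.

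### 3.2 Reduction to SU(2)

Let $\pi_N$ be the irreducible unitary representation of $SU(2)$ of dimension $N+1$. The representations $\pi_2$, $\pi_1\oplus\pi_1$ and $\pi_4$ have real forms, of dimensions $3$, $4$ and $5$. For every $d\ge3$, a direct sum of these gives a homomorphism $\phi:SU(2)\to SO(d)$ with no nonzero invariant vector. Using the same letter for the induced map on $\mathfrak{sl}_2(\mathbb C)$, put

$$
J=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad C_\phi=\sum_{i\ge1}\big\|\phi(J)^i/i!\big\|^2 .
$$

Then $1\le C_\phi\le10d$ (Lemma A.1).

Let $A,B\subset V$ be disjoint, with $A$ nonempty and $V\setminus B$ finite. In the *experiment* $(A,B;t)$, the labels $g_v\in SU(2)$ equal $1$ on $B$, equal one Haar element $k$ on $A$, and are independent Haar elements elsewhere. The data are $Y_{uv}=\phi(g_ug_v^{-1})+\sqrt t\,W_{uv}$. Define

$$
\kappa_N(A,B;t)=\tfrac1{N+1}\,\mathbb E\big\|\mathbb E[\pi_N(k)\mid Y]\big\|^2 .
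$$

These quantities control the original model, since $q(x,B)\le\sup_{N\ge1}\kappa_N(\{x\},B;\sigma^2)$ (Lemma A.3). For an integer $\ell\ge1$, we measure the information that travels a distance $\ell$ by

$$
p(\ell,t)=\sup_{N\ge1}\ \sup_{1\le|S|\le N}\ \kappa_N\big(S,\{v:\operatorname{dist}(v,S)\ge\ell\};t\big)^{1/N}\ \le\ 1 .
$$

### 3.3 The Self-Improving Resistance Inequality

Write $\mathcal E(h)=\sum_{uv\in E}(h(u)-h(v))^2$ for the Dirichlet energy.

**Theorem 3.1 (Resistance inequality; Appendix A.3).** *Let $A,B$ be as above, $N,\ell\ge1$, and $t,\delta>0$. Let $h:V\to[0,1]$ equal $1$ on $A$ and $0$ on $B$. Suppose that every edge on which $h$ changes has both endpoints at distance at least $\ell$ from $A\cup B$. If $p>0$ and $\theta\in(0,1]$ satisfy $p\ge p(\ell,t)$ and $\theta\,C_\phi\,\mathcal E(h)\le N\delta$, then*

$$
\kappa_N(A,B;t+\delta)\le\Big(1+\frac{\theta}{17p^2}\Big)^{-N}.
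$$

By Dirichlet's principle, the largest admissible value of $1/\mathcal E(h)$ is the effective resistance of the region where $h$ may vary. With $p=1$ the theorem is a bound of Cramér–Rao type. Non-commutativity multiplies the resistance by $p^{-2}$.

### 3.4 Exponential Decay

We say that $G$ has *quadratic growth with constant $K\ge1$* if every ball of integer radius $r\ge1$ spans at most $Kr^2$ edges. The grid $\mathbb Z^2$ and its connected subgraphs have $K=4$.

**Theorem 3.2 (Finite horizon; Appendix A.4).** *Let $d\ge3$ and $\sigma>0$, and let $G$ have quadratic growth with constant $K$. Put*

$$
\xi=\exp\big(2\cdot10^5\,Kd/\min(\sigma^2,1)\big).
$$

*Then $p(L,\sigma^2)\le2e^{-L/\xi}$ for every integer $L\ge1$. In particular, for every vertex $x$,*

$$
q\big(x,\{v:\operatorname{dist}(v,x)\ge L\}\big)\le2e^{-L/\xi}.
$$

The bound persists under any further processing of the measurements, such as projection onto the group or replacement of some of them by independent outliers.

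## 4 Sharpness and Dependence on the Group

### 4.1 The Horizon Is Attained

**Theorem 4.1 (Matching estimator; Appendix A.5).** *For every $d\ge2$ there are $c,\sigma_1>0$ with the following property. For $0<\sigma\le\sigma_1$ there is an integer $\ell\ge e^{c/\sigma^2}$ such that, on $\mathbb Z^2$,*

$$
q\big((0,0),(k\ell,0)\big)\ge4^{-k}\qquad\text{for all integers }k\ge1 .
$$

### 4.2 Planar versus Spatial Rotations

**Proposition 4.2 (Polynomial decay for $SO(2)$; Appendix A.6).** *There are $c_1,\sigma_0>0$ such that, for $d=2$ and $\sigma\le\sigma_0$, all distinct $x,y\in\mathbb Z^2$ satisfy $q(x,y)\ge c_1/\operatorname{dist}(x,y)$.*

Branching can compensate for a polynomial loss while being too slow to compensate for an exponential one. This turns the difference in rates into a difference in feasibility.

**Theorem 4.3 (Separation; Appendix A.7).** *There is a connected graph of maximum degree $9$ that is synchronizable for $SO(2)$ and is not synchronizable for $SO(d)$ for any $d\ge3$.*

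## 5 Conclusion

In a network of quadratic growth, information about non-commuting rotations decays exponentially however accurate the measurements are. On the grid, the decay length is $\exp(\Theta(1/\sigma^2))$. Planar rotations have no such cutoff at small noise, so the graphs that allow synchronization depend on the group. We have not determined the constant in the exponent, or whether $SO(3)$ and the higher rotation groups have the same synchronizable graphs.

## References

- E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.
- E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.
- T. Bałaban. Averaging operations for lattice gauge theories. *Comm. Math. Phys.*, 1985.
- I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
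- A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.
- N. Boumal, A. Singer, P.-A. Absil and V. Blondel. Cramér–Rao bounds for synchronization of rotations. *Inf. Inference*, 2014.
- D. van Engelenburg and M. Lis. An elementary proof of phase transition in the planar XY model. *Comm. Math. Phys.*, 2023.
- J. Fröhlich and T. Spencer. The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. *Comm. Math. Phys.*, 1981.
- C. Garban and T. Spencer. Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.*, 2022.
- J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, 1970.
- A. Kupiainen. On the 1/n expansion. *Comm. Math. Phys.*, 1980.
- S. Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. arXiv:2012.00470, 2020.
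- O. McBryan and T. Spencer. On the decay of correlations in SO(n)-symmetric ferromagnets. *Comm. Math. Phys.*, 1977.
- A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 2024.
- A. Polyakov. Interaction of Goldstone particles in two dimensions. *Phys. Lett. B*, 1975.
- Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.
- A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.
- Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018.

# A Mathematical Foundations and Proofs

Apart from textbook facts, the only external input is the XY lower bound stated in Section A.6. Theorems 3.1, 3.2 and 4.1 do not use it.

**Table 1: Where each statement is proved.**

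| Statement | Proof |
|---|---|
| Reduction to $SU(2)$ | Lemmas A.1–A.3 |
| Resistance inequality (Theorem 3.1) | Section A.3 |
| Exponential decay (Theorem 3.2) | Section A.4 |
| Matching estimator (Theorem 4.1) | Section A.5 |
| Polynomial decay (Proposition 4.2) | Section A.6 |
| Separation (Theorem 4.3) | Section A.7 |

## A.1 Standing conventions

Norms of matrices and tensors are Hilbert–Schmidt norms. Representations of $SU(2)$ are extended holomorphically to $SL_2(\mathbb C)$. A labelling $g$ acts on edge data by the *gauge transformation*

$$
(Y^g)_{uv}=\phi(g_u)Y_{uv}\phi(g_v)^{-1}.
$$

Let $\mathbf I$ denote the identity matrix on every edge. Given $SU(2)$-valued labels $g$, the data have the law of $(\mathbf I+\sqrt tW)^g$. Only the finitely many edges meeting $V\setminus B$ carry information. If $B$ is empty, then $\kappa_N=0$ for $N\ge1$, by right invariance.

**Lemma A.1 (Powers of the raising operator).** *For $1\le n\le N$,*

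$$
\big\|\pi_N(J)^n/n!\big\|^2=\binom{N+n+1}{2n+1}\ge(N+1)\binom Nn\Big(\frac N{6n}\Big)^n .
$$

*Moreover $1\le C_\phi\le10d$.*

*Proof.* In the orthonormal basis $\binom Ni^{1/2}x^iy^{N-i}$ of homogeneous polynomials, $J$ acts as $x\partial_y$. The squared nonzero entries of $\pi_N(J)^n/n!$ are $\binom{N-i}n\binom{i+n}n$. Vandermonde's identity gives their sum. Next,

$$
\frac1{N+1}\binom{N+n+1}{2n+1}\ge\binom Nn\frac{N^n\,n!}{(2n+1)!},
\qquad
\frac{(2n+1)!}{n!}\le(n+1)(3n)^n\le(6n)^n .
$$

Finally, the summands of $\phi$ of dimensions $3,4,5$ contribute $5,2,50$ to $C_\phi$. ∎

## A.2 Posterior means and side information

**Lemma A.2 (Basic properties).** *In the experiment $(A,B;t)$, let $M(Y)=\mathbb E[\pi_N(k)\mid Y]$ and $\kappa=\kappa_N(A,B;t)$.*

1. *If $g$ takes constant values $g_A$ on $A$ and $g_B$ on $B$, then $M(Y^g)=\pi_N(g_A)M(Y)\pi_N(g_B)^{-1}$. Also $\mathbb E\,M(\mathbf I+\sqrt tW)=\kappa I$ and $\mathbb E\,M^*M=\kappa I$.*
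2. *If a matrix statistic $H(Y)$ satisfies $\mathbb E[H\mid g]=\bar H\,\pi_N(k)^{-1}$ for a fixed matrix $\bar H$, then $\|\bar H\|^2\le\kappa\,\mathbb E\|H\|^2$.*
3. *$\kappa$ is nondecreasing in $A$ and in $B$, and nonincreasing in $t$.*
4. *Let $D=\operatorname{dist}(\cdot,S)$ with $S$ finite, and write $\kappa[r,R]=\kappa_N(\{D\le r\},\{D\ge R\};t)$. Then $\kappa[r_0,r_2]\le\kappa[r_0,r_1]\,\kappa[r_1,r_2]$ for integers $0\le r_0<r_1<r_2$.*

*Proof.* (1) By Bayes' formula and right invariance, $M(Y)$ is the average of $\pi_N(g_Ag_B^{-1})$ over labellings constant on $A$ and on $B$, with weight $\exp(t^{-1}\sum\langle Y_{uv},\phi(g_ug_v^{-1})\rangle)$. Left translation of the variables gives equivariance.

Taking $g$ constant and applying Schur's lemma gives $\mathbb E\,M(\mathbf I+\sqrt tW)=\lambda I$ for a scalar $\lambda$. Hence $\mathbb E[M\mid g]=\lambda\pi_N(k)$, and $\mathbb E\,M^*M=\mathbb E\,\pi_N(k)^*M=\lambda I$. The trace shows that $\lambda=\kappa$.

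(2) We have $\bar H=\mathbb E[H\pi_N(k)]=\mathbb E[HM]$, so $\|\bar H\|^2=\mathbb E\langle H,\bar HM^*\rangle$. By (1), $\mathbb E\|\bar HM^*\|^2=\kappa\|\bar H\|^2$. Apply Cauchy–Schwarz.

(3) Revealing information cannot decrease the second moment of a posterior mean. To add $v$ to $B$, reveal $g_v$. To add $v$ to $A$, reveal $g_vk^{-1}$. In both cases a gauge transformation removes the revealed value, leaving the larger experiment independent of it. Increasing $t$ amounts to adding independent noise.

(4) We may assume that $\{D\ge r_2\}$ is nonempty. Reveal and remove the relative labels on $\{D=r_1\}$, so that these vertices share one Haar label $k'$. The inner labels $g_vk'^{-1}$ and the outer labels now form two independent experiments, with unknowns $kk'^{-1}$ and $k'$. The posterior mean is a product $M_1M_2$ of independent factors, and (1) gives $\mathbb E\,M_2^*M_1^*M_1M_2=\kappa[r_0,r_1]\kappa[r_1,r_2]I$. ∎

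In particular, $p(\ell,t)$ is nonincreasing in both arguments.

**Lemma A.3 (Reduction).** *If $V\setminus B$ is finite and contains $x$, then $q(x,B)\le\sup_{N\ge1}\kappa_N(\{x\},B;\sigma^2)$.*

*Proof.* Generate $Z_v=Z_v'\phi(g_v)$ from independent Haar elements $Z'_v\in SO(d)$ and $g_v\in SU(2)$. Reveal all $Z'_v$, and reveal $g$ on $B$. The matrices $Z_u'^{\top}Y_{uv}Z'_v$ equal $\phi(g_ug_v^{-1})$ plus independent Gaussian noise of variance $\sigma^2$. After removing the labels on $B$, this is the experiment $(\{x\},B;\sigma^2)$.

Thus $q(x,B)\le\frac1d\mathbb E\|\mathbb E[\phi(k)\mid Y]\|^2$. Since $\phi$ has no trivial summand, the right side is a convex combination of the $\kappa_N$ with $N\ge1$. ∎

## A.3 The resistance inequality

*Proof idea.* We expand the second moment of the optimal unbiased estimator in its derivatives. Equivariance under $e^{sh(v)J}$ forces certain derivatives to have nonzero mean. Their directions are highest weight vectors, so a derivative of total weight $n$ transforms exactly by $\pi_{2n}$ under a local rotation. It is thus an unbiased estimator in a smaller experiment, and its second moment gains a factor $p^{-2n}$.

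*Proof of Theorem 3.1.* Let $\kappa=\kappa_N(A,B;t+\delta)$, which we may assume positive. Let $F=M/\kappa$, with $M$ the posterior mean at variance $t+\delta$. Define

$$
F_\delta(y)=\mathbb E\,F(y+\sqrt\delta W),\qquad \Psi(y)=\mathbb E\,F_\delta(y+\sqrt tW).
$$

Since $F$ is bounded, both functions extend to entire functions, and each of their derivatives is bounded on real arguments. They inherit the equivariance of Lemma A.2(1). That lemma also gives

$$
\Psi(\mathbf I)=I,\qquad \mathbb E\big\|F(\mathbf I+\sqrt{t+\delta}\,W)\big\|^2=(N+1)/\kappa .
$$

Split the noise into independent parts of variances $t$ and $\delta$. Parseval's identity for the Hermite expansion in the second part reads

$$
\frac{N+1}{\kappa}=\sum_{j\ge0}\frac{\delta^j}{j!}\,\mathbb E\big\|\nabla^jF_\delta(\mathbf I+\sqrt tW)\big\|^2. \tag{1}
$$

We regard $\nabla^jF_\delta$ as a linear map on the $j$-th symmetric power of the complexified data space. This does not change its norm.

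**Highest weight directions.** Call an edge *active* if $h$ changes on it. For an active edge $e$ and $i\ge1$ with $\phi(J)^i\ne0$, let $\epsilon_{e,i}$ be the direction equal to $\phi(J)^i/\|\phi(J)^i\|$ on $e$ and zero elsewhere.

Let $SU(2)$ act unitarily on the data space by simultaneous conjugation. Then $\epsilon_{e,i}$ is annihilated by $J$ and has weight $2i$ for $\operatorname{diag}(1,-1)$. Distinct directions have different supports or different weights, so they are orthonormal.

For a multi-index $\alpha=(\alpha_{e,i})$, put $|\alpha|=\sum\alpha_{e,i}$ and $w(\alpha)=\sum i\,\alpha_{e,i}$. Let $\partial^\alpha$ be the corresponding derivative. Let $\zeta_\alpha$ be the symmetrized product of the directions, normalized to unit length. With $j=|\alpha|$,

$$
\nabla^jF_\delta[\zeta_\alpha]=\sqrt{j!/\alpha!}\;\partial^\alpha F_\delta .
$$

The vector $\zeta_\alpha$ is a highest weight vector of weight $2w(\alpha)$, so it generates a copy $\mathcal V_\alpha$ of $\pi_{2w(\alpha)}$.

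The spaces $\mathcal V_\alpha$ are mutually orthogonal. Indeed, $\mathcal V_\alpha$ is spanned by the vectors $(J^*)^r\zeta_\alpha$. For $r'\ge r$, the vector $J^{r'}(J^*)^r\zeta_\alpha$ is a multiple of $\zeta_\alpha$, and so is orthogonal to $\zeta_{\alpha'}$ when $\alpha'\ne\alpha$.

**Derivatives as local estimators.** Fix $\alpha\neq0$, and put $j=|\alpha|$ and $n=w(\alpha)$. Let $S$ be the set of endpoints of the edges occurring in $\alpha$, and let $B'=\{v:\operatorname{dist}(v,S)\ge\ell\}$. Then $|S|\le2n$, and $B'\supseteq A\cup B$ by hypothesis. Let $H(y)$ be the restriction of $\nabla^jF_\delta(y)$ to $\mathcal V_\alpha$.

A labelling $g$ of the experiment $(S,B';t)$ equals $1$ on $A\cup B$, so $F_\delta(y^g)=F_\delta(y)$. On the edges occurring in $\alpha$, it acts by conjugation with the common label $k$ of $S$. Differentiating gives

$$
H(y^g)=H(y)\,\pi_{2n}(k)^{-1}.
$$

In that experiment, therefore, $\mathbb E[H\mid g]=\bar H\pi_{2n}(k)^{-1}$, where $\bar H$ is the restriction of $\nabla^j\Psi(\mathbf I)$ to $\mathcal V_\alpha$. The second moment of $H$ does not depend on $g$. Lemma A.2(2) and the bound $\kappa_{2n}(S,B';t)\le p^{2n}$ yield

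$$
\mathbb E\|H(\mathbf I+\sqrt tW)\|^2\ge p^{-2n}\|\bar H\|^2\ge p^{-2n}\,\frac{j!}{\alpha!}\,\|\partial^\alpha\Psi(\mathbf I)\|^2 .
$$

Sum over the orthogonal spaces $\mathcal V_\alpha$ in (1), and use Jensen's inequality for $j=0$. This gives

$$
\frac{N+1}\kappa\ge N+1+\sum_{n=1}^Np^{-2n}a_n,
\qquad
a_n=\sum_{w(\alpha)=n}\frac{\delta^{|\alpha|}}{\alpha!}\|\partial^\alpha\Psi(\mathbf I)\|^2. \tag{2}
$$

**The unipotent deformation.** The identity $\Psi(\mathbf I^g)=\pi_N(g_Ag_B^{-1})$ holds for $SU(2)$-valued labellings that are constant on $A$ and on $B$. Both sides are holomorphic, so it holds for $SL_2(\mathbb C)$-valued ones.

Take $g_v=e^{sh(v)J}$. Then $\mathbf I^g=\mathbf I+\sum_{e,i}c_{e,i}s^i\epsilon_{e,i}$, where

$$
c_{uv,i}=(h(u)-h(v))^i\,\|\phi(J)^i/i!\| .
$$

Comparing coefficients of $s^n$,

$$
\frac{\pi_N(J)^n}{n!}=\sum_{w(\alpha)=n}\frac{c^\alpha}{\alpha!}\,\partial^\alpha\Psi(\mathbf I).
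$$

By Cauchy–Schwarz,

$$
\|\pi_N(J)^n/n!\|^2\le a_nb_n,\qquad b_n=\sum_{w(\alpha)=n}\frac{c^{2\alpha}}{\alpha!\,\delta^{|\alpha|}} .
$$

The number $b_n$ is the coefficient of $z^n$ in $\exp(\delta^{-1}\sum c_{e,i}^2z^i)$, a series with nonnegative coefficients. Since $|h(u)-h(v)|\le1$, for $0<z\le1$ we get

$$
b_n\le z^{-n}\exp\big(zC_\phi\mathcal E(h)/\delta\big)\le z^{-n}e^{zN/\theta}.
$$

For $1\le n\le N$, the choice $z=n\theta/N$ gives $b_n\le(eN/(n\theta))^n$. Lemma A.1 now implies

$$
a_n\ge(N+1)\binom Nn\Big(\frac\theta{6e}\Big)^n .
$$

Substitute in (2), and use the binomial theorem and $6e<17$. ∎

**Remark A.4 (Where non-commutativity enters).** For a commutative group, conjugation fixes all directions tangent to the group. The derivatives forced by equivariance then estimate nothing about the local frame, and the factor $p^{-2n}$ is absent.

## A.4 Iteration over scales

Assume quadratic growth with constant $K$, and put $a=1/(17KC_\phi)$.

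**Lemma A.5 (One annulus).** *Let $1\le|S|\le N$ and $D=\operatorname{dist}(\cdot,S)$. Let $r\ge0$ and $\ell,w\ge1$ be integers, and put $R=r+2\ell+w$. For $0<\delta\le1$ and positive $p\ge p(\ell,t)$,*

$$
\kappa_N(\{D\le r\},\{D\ge R\};t+\delta)^{1/N}\le\big(1+a\delta\,(w/R)^2p^{-2}\big)^{-1}.
$$

*Proof.* Let $h$ equal $1$ for $D\le r+\ell$, equal $0$ for $D\ge R-\ell$, and be affine in $D$ in between. The distance hypothesis of Theorem 3.1 holds. Every active edge lies in a ball of radius $R$ about a point of $S$, so $\mathcal E(h)\le NKR^2/w^2$. Take $\theta=\delta w^2/(KC_\phi R^2)\le1$. ∎

*Proof idea for Theorem 3.2.* Products over dyadic annuli first make $p$ small compared with $\sigma^2$. From there on, doubling the distance essentially squares $p$. Each step uses some additional noise, and the increments are summable.

*Proof of Theorem 3.2.* Put $T=\min(\sigma^2,1)$ and $\Lambda=1024/(aT)$. Then $17408\le\Lambda\le\log\xi$.

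**Reaching a small value.** Set $I_0=0$, $t_0=T/4$, and

$$
I_{j+1}=I_j+2+(j+1)\lceil2^{-j-3}\Lambda\rceil,\qquad t_{j+1}=t_j+2^{-j-3}T .
$$

We claim that $p(2^{I_j},t_j)\le2^{-j}$. This is trivial for $j=0$.

Assume it for $j$. For $I_j+2\le i<I_{j+1}$, apply Lemma A.5 with $r=2^i$, $R=2^{i+1}$, $\ell=2^{I_j}$ and $\delta=2^{-j-3}T$. Here $w/R\ge1/4$, so each annulus contributes a factor at most $(1+2^{j+3}/\Lambda)^{-1}$. The factors multiply by Lemma A.2(3)–(4). Since $(1+z)^{\lceil1/z\rceil}\ge2$ for $z>0$, their product is at most $2^{-j-1}$. This proves the claim.

Let $j_*=\lceil\log_2\Lambda\rceil$. We have $t_{j_*}\le T/2$ and

$$
I_{j_*}\le2j_*+j_*^2+\Lambda/2\le\Lambda .
$$

Hence $\ell_0=2^{I_{j_*}}\le2^\Lambda$ satisfies $p(\ell_0,T/2)\le1/\Lambda$.

**Squaring.** Define

$$
\ell_j=(2^{j+1}-1)\ell_0,\qquad t'_j=(1-2^{-j-1})T,\qquad p_j=\frac2\Lambda\,8^{-j}\,2^{-2^j}.
$$

We claim that $p(\ell_j,t_j')\le p_j$. The case $j=0$ was just proved.

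For the inductive step, apply Lemma A.5 with $r=0$, $\ell=\ell_j$, $w=\ell_0$ and $\delta=2^{-j-2}T$. Then $R=\ell_{j+1}$ and $w/R\ge2^{-j-2}$, so

$$
p(\ell_{j+1},t'_{j+1})\le\frac{8^{j+2}}{aT}\,p_j^2=p_{j+1}.
$$

If $\ell_j\le L<\ell_{j+1}$, then $2^j\ge L/(4\ell_0)$, and monotonicity gives $p(L,\sigma^2)\le2^{-L/(4\ell_0)}$. If $L<\ell_0$, we use $p\le1$. Since $4\ell_0/\log2\le e^\Lambda\le\xi$, in both cases $p(L,\sigma^2)\le2e^{-L/\xi}$.

Finally, take $S=\{x\}$. Then $\kappa_N\le p(L,\sigma^2)^N\le p(L,\sigma^2)$ for every $N\ge1$, and Lemma A.3 gives the bound on $q$. ∎

## A.5 The multiscale estimator

Notation in this section is local. Fix an integer $b\ge2$, to be chosen in terms of $d$. Constants $C$ depend only on $d$, and constants $C_b$ may also depend on $b$.

The *sites of level $j$* are the squares $b^jz+[0,b^j)^2$ with $z\in\mathbb Z^2$. They form a grid, and each site of level $j+1$ is a block of $b^2$ sites of level $j$. We attach a *link* $U_e\in O(d)$ to every rightward or upward edge at every level. Reversed edges carry the transpose, and $U_\gamma$ denotes the product along a path $\gamma$.

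Write $\operatorname{pol}(M)$ for a nearest orthogonal matrix to $M$. At level $0$, put $U_e=\operatorname{pol}(Y_e)$. Pass to the next level as follows, with $X_0$ the column of $b^2$ blocks $I/b$.

1. For a block $Q$, form the matrix $\mathbf K$ with blocks $b^{-2}U_{\gamma(x,y)}$ for $x,y\in Q$, where $\gamma(x,y)$ runs first horizontally and then vertically.
2. Choose a rank-$d$ orthogonal projector $\Pi$ maximizing $\langle\mathbf K,\Pi\rangle$. Write $\Pi=X_QX_Q^\top$, with $X_Q^\top X_Q=I$ and $X_0^\top X_Q$ symmetric positive semidefinite. The *lift* from $x\in Q$ to $Q$ is $\operatorname{pol}(bX_Q(x))$.
3. For adjacent blocks $Q,Q'$, let $\mathbf D$ be the block-diagonal matrix of products along the $b^2$ straight paths of length $b$ from $Q$ to $Q'$. The new link is $U'_{QQ'}=\operatorname{pol}(X_Q^\top\mathbf DX_{Q'})$.

Break every tie by taking the admissible matrix nearest to a fresh standard Gaussian matrix. This choice is almost surely unique and respects orthogonal symmetries in law.

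An $O(d)$ gauge transformation of one level changes the next level only through the choice of bases $X_Q$, which is again a gauge transformation. Hence a product of links and lifts that starts and ends at level $0$ is equivariant in law. We may therefore analyse its error with all $Z_v=I$.

In that case the joint law of all links and lifts is invariant under simultaneous conjugation by $O(d)$. Each link depends only on the randomness within the union of its two squares. In particular, two families of links of one level that share no endpoint are independent.

Put $\eta_e=\|U_e-I\|\le2\sqrt d$ and $A_e=(U_e-U_e^\top)/2$. Conjugation invariance gives $\mathbb EA_e=0$. Let $(\mathcal LA)_{QQ'}$ be the average of $\sum_{e\in\gamma}A_e$ over the straight paths in step 3. The matrix $\mathcal L$ has entries in $[0,1/b]$, row sums $b$ and column sums $1/b$. By Schur's test, its operator norm on $\ell_2$ is at most $1$.

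**Lemma A.6 (One block step).** *Let $s=\sum\eta_e$, summed over the links within $Q\cup Q'$, and let $\omega^2=s^2/b$. Then*

$$
\|X_Q-X_0\|\le2\omega,\qquad \|U'_{QQ'}-I-(\mathcal LA)_{QQ'}\|\le27\omega^2 .
$$

*Moreover $A'_{QQ'}=(\mathcal LA)_{QQ'}+\mathcal Q(A)+\mathcal R$, where $\mathcal Q$ is a fixed homogeneous quadratic polynomial in these $A_e$ and $\|\mathcal R\|\le C_bs^3$.*

*Proof.* Put $s_\gamma=\sum_{e\in\gamma}\eta_e$. Telescoping, together with $\|U_e-I-A_e\|\le\eta_e^2/2$, gives

$$
\|U_\gamma-I\|\le s_\gamma,\qquad \Big\|U_\gamma-I-\sum_{e\in\gamma}A_e\Big\|\le s_\gamma^2/2 .
$$

In each of the two path families, a link lies on at most a fraction $1/b$ of the paths. The average of $s_\gamma^2$ is thus at most $\omega^2$. It follows that each of

$$
\|\mathbf K-X_0X_0^\top\|,\quad\|\mathbf DX_0-X_0\|,\quad\|\mathbf D^\top X_0-X_0\|,\quad\|\mathcal LA\|
$$

is at most $\omega$, and that $\|X_0^\top\mathbf DX_0-I-\mathcal LA\|\le\omega^2/2$.

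Optimality of $\Pi$ gives $\frac12\|\Pi-X_0X_0^\top\|^2\le\omega\|\Pi-X_0X_0^\top\|$. The matrix $P=X_0^\top X_Q$ satisfies $0\preceq P\preceq I$, so

$$
\|X_Q-X_0\|^2=2\operatorname{tr}(I-P)\le2\operatorname{tr}(I-P^2)=\|\Pi-X_0X_0^\top\|^2\le4\omega^2 .
$$

In particular $\|I-P\|\le2\omega^2$. The same bounds hold for $Q'$.

Expand $M=X_Q^\top\mathbf DX_{Q'}$ around $X_0$ in both outer factors. Each of the three error terms has norm at most $4\omega^2$, so $\|M-I-\mathcal LA\|\le13\omega^2$. The orthogonal matrix $\exp(\mathcal LA)$ is then within $14\omega^2$ of $M$, and hence so is $\operatorname{pol}(M)$. This gives the constant $27$.

When $s$ is small in terms of $b$ and $d$, each $U_e$ is analytic in $A_e$, and the spectral projectors and polar factors are analytic as well. Taylor's theorem gives the expansion, whose linear part is $\mathcal L$ by the bound just proved. For the remaining $s$, the remainder bound follows from boundedness. ∎

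**Lemma A.7 (Slow growth of the noise).** *There are $b,c_2,C_2,\sigma_1>0$, depending only on $d$, such that for $\sigma\le\sigma_1$ all links of level at most $c_2/\sigma^2$ satisfy $\mathbb E\eta_e^4\le C_2\sigma^4$.*

*Proof.* At a given level, define three quantities:

- $v$ is the supremum of $\mathbb E\|\sum f_eA_e\|^2$ over finitely supported real unit vectors $f$;
- $\tau$ is the supremum of the absolute expectations of products of three entries of the matrices $A_e$;
- $m=\sup_e\mathbb E\eta_e^4$.

Primes denote the next level. Put $\Delta=A'-\mathcal LA$. It is centred and satisfies $\|\Delta_e\|\le27s^2/b$. Also $s\le C_b$ and $\mathbb Es^4\le C_bm$.

*Variance.* The linear part contributes at most $v$, since $\|\mathcal L\|_{\rm op}\le1$. Covariances involving $\Delta$ vanish unless the two coarse links share an endpoint. By the expansion in Lemma A.6, each remaining covariance is at most $C_b(\tau+m)$ in absolute value. Hence

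$$
v'\le v+C_b(\tau+m).
$$

*Third moments.* Replacing $A'$ by $\mathcal LA$ changes a third moment by at most $C_bm$. In the linear term, only connected triples of fine links contribute. Their total weight is at most $Cb\cdot b^{-2}$, so

$$
\tau'\le C\tau/b+C_bm .
$$

*Fourth moments.* Only connected quadruples contribute to the fourth cumulant of an entry of $\mathcal LA$. Thus $\mathbb E\|(\mathcal LA)_e\|^4\le Cv^2+Cm/b^2$.

Now expand $s^8$. At most $Cb^2$ of its terms involve links that pairwise share an endpoint, and each has expectation at most $Cm$. Every other term contains two independent factors, whose product has $L_4$ norm at most $m^{1/2}$. Its other six factors have $L_8$ norms at most $Cm^{1/8}$. Hölder's inequality gives $\mathbb Es^8\le Cb^2m+C_bm^{5/4}$. By Lemma A.6,

$$
m'\le Cv^2+Cm/b^2+C_bm^{5/4}.
$$

Fix $b$ so large that, for some $C_1\ge1$,

$$
v'\le v+C_1(\tau+m),\qquad \tau'\le\tfrac12\tau+C_1m,\qquad m'\le C_1v^2+\tfrac14m+C_1m^{5/4}.
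$$

At level $0$ the links are independent and $\eta_e\le2\sigma\|W_e\|$. So $v_0\le\nu$, $\tau_0\le\nu^{3/2}$ and $m_0\le\nu^2$, with $\nu=C\sigma^2$. Let $\nu$ be small. As long as all earlier $v_i$ are at most $2\nu$, induction gives

$$
m_j\le8C_1\nu^2,\qquad \tau_j\le2^{-j}\nu^{3/2}+16C_1^2\nu^2,\qquad v_j\le\nu+2C_1\nu^{3/2}+24C_1^3j\nu^2 .
$$

The last expression is at most $2\nu$ for $j\le1/(48C_1^3\nu)$, which closes the induction. ∎

*Proof of Theorem 4.1.* Let $n=\lfloor c_3/\sigma^2\rfloor$, with $c_3\le c_2$ small, and put $\ell=2b^n-1$. Decrease $\sigma_1$ so that $n\ge1$.

Place a row of disjoint squares on the horizontal axis. Cover $[0,b)$ by sites of level $0$, cover $[b^j,b^{j+1})$ by sites of level $j$ for $1\le j<n$, and cover $[b^n,2b^n)$ by the mirror image. This gives at most $2bn$ squares $Q_1,Q_2,\dots$, running from the vertex $(0,0)$ to the vertex $(\ell,0)$. Consecutive levels differ by at most one.

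Let $T_i$ be the transport from $Q_i$ to $Q_{i+1}$. It is one link if the levels agree. Otherwise it is a link at the lower level composed with a lift or its transpose. It depends only on the randomness within $Q_i\cup Q_{i+1}$. By Lemmas A.6 and A.7, $\mathbb E\|T_i-I\|^2\le C\sigma^2$. Its mean is a scalar $\lambda_iI$, with

$$
1-\lambda_i=\mathbb E\|T_i-I\|^2/(2d)\le C\sigma^2 .
$$

Put $P_i=T_1\cdots T_i$, with $P_{-1}=P_0=T_0=I$. Then

$$
P_i-P_{i-1}=P_{i-2}(T_i-I)+P_{i-2}(T_{i-1}-I)(T_i-I).
$$

Since $P_{i-2}$ is independent of $T_i$, both terms have expected trace $O(\sigma^2)$. The full product thus has mean $\lambda I$, with $\lambda\ge1-Cn\sigma^2\ge1/2$ for small $c_3$.

Now multiply $k$ translated copies of this estimator. They use disjoint edges, so their errors are independent. The product $\widehat T\in O(d)$ satisfies

$$
\tfrac1d\,\mathbb E\big\langle\widehat T,Z_{(0,0)}Z_{(k\ell,0)}^\top\big\rangle\ge2^{-k}.
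$$

Conditioning on $Y$ and applying Cauchy–Schwarz gives $q\ge4^{-k}$. ∎

## A.6 The commutative case

On a finite graph, the XY model at inverse temperature $\beta$ is the law on angles $(\eta_v)$ with density proportional to $\exp(\beta\sum_{uv}\cos(\eta_u-\eta_v))$. We use the following published result (Fröhlich and Spencer, 1981; see also van Engelenburg and Lis, 2023).

> There are $\beta_0<\infty$ and $c_1>0$ such that, for $\beta\ge\beta_0$ and distinct $x,y\in\mathbb Z^2$, the XY expectation of $\cos(\eta_x-\eta_y)$ in boxes with free boundary converges, as the boxes increase to $\mathbb Z^2$, to a limit at least $c_1/\operatorname{dist}(x,y)$.

We transfer it by duplicating variables, a device that goes back to Ginibre (1970).

**Lemma A.8 (Comparison with the XY model).** *On a finite graph, for $d=2$, the overlap $q(x,y)$ is at least the XY expectation of $\cos(\eta_x-\eta_y)$ at $\beta=1/(2\sigma^2)$.*

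*Proof.* Identify $Z_v$ with $e^{i\vartheta_v}$, and put $z_{uv}=e^{i(\vartheta_u-\vartheta_v)}$. Projecting $Y_e$ onto the span of $SO(2)$ gives $y_e=z_e+\sqrt s\,w_e$. Here $s=\sigma^2/2$, and $w_e$ has independent standard Gaussian real and imaginary parts.

Draw $\eta$ independently from the XY model at $\beta=1/(4s)$. With fresh noise $w'$, put

$$
\lambda_{uv}=\tfrac12\big(1+e^{i(\eta_u-\eta_v)}\big),\qquad \tilde y_e=\lambda_ey_e+\sqrt{s(1-|\lambda_e|^2)}\,w'_e .
$$

Thus $\tilde y$ is a randomized function of the data.

Let $\vartheta'=\vartheta+\eta$, with corresponding ratios $z'$. Given $(\vartheta,\vartheta')$, the $\tilde y_e$ are independent Gaussians with means $(z_e+z'_e)/2$ and variance $s$ per coordinate. The joint density of $(\vartheta,\vartheta',\tilde y)$ is proportional to

$$
\prod_e\exp\Big(-\frac{|z_e-z_e'|^2}{8s}-\frac{|\tilde y_e-(z_e+z'_e)/2|^2}{2s}\Big)
=\prod_e\exp\Big(-\frac{|\tilde y_e-z_e|^2+|\tilde y_e-z_e'|^2}{4s}\Big).
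$$

So $\vartheta$ and $\vartheta'$ are independent and identically distributed given $\tilde y$. Hence

$$
q(x,y)\ge\mathbb E\big|\mathbb E[e^{i(\vartheta_x-\vartheta_y)}\mid\tilde y]\big|^2=\mathbb E\cos(\eta_x-\eta_y).\qquad∎
$$

*Proof of Proposition 4.2.* Choose $\sigma_0$ with $\sigma_0^2\le1/2$ and $1/(2\sigma_0^2)\ge\beta_0$. Keep only the measurements in a box, apply Lemma A.8, and let the box increase. ∎

## A.7 The separating graph

*Proof of Theorem 4.3.* For each $m\in\{2,4,8,\dots\}$, choose a finite box $Q_m\subset\mathbb Z^2$ with terminals $(0,0)$ and $(m^2,0)$. By Section A.6, we can take it so large that the $SO(2)$ overlap between its terminals at noise $\sigma_0$ is at least $c_1/(2m^2)$.

Start with the infinite rooted binary tree. For each such $m$, replace every edge between generations $m-1$ and $m$ by a copy of $Q_m$, identifying the terminals with the ends of the edge. The resulting graph has maximum degree $9$.

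**Planar rotations.** Take $\sigma=\sigma_0$. Each edge of the original tree supplies an unbiased complex estimator of the ratio of the phases at its ends.

- For an ordinary edge, use $y_e$. Its second moment is $1+\sigma^2\le3/2$.
- For a box, use the posterior mean within the box divided by its overlap. By the argument of Lemma A.2(1), this is unbiased, with second moment at most $2m^2/c_1$.

Dividing each estimator by the true ratio gives independent variables of mean one, whose joint law does not depend on the labels.

Given a finite set $\Omega$, choose a generation $n$ outside it. Multiply the estimators along each path from the root $o$ to that generation, multiply by the known phase at the end, and average over the $2^n$ paths. The result is unbiased for the phase at $o$.

Two independent uniform paths share exactly $j$ edges with probability at most $2^{-j}$. At most $\log_2(j+1)$ of those edges are boxes. The second moment of the estimator is therefore at most

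$$
C_*=\sum_{j\ge0}2^{-j}(3/2)^j\exp\big(C\log^2(j+2)\big)<\infty .
$$

By Cauchy–Schwarz, $q(o,V\setminus\Omega)\ge1/C_*$ for every $\Omega$.

**Higher rotation groups.** Fix $d\ge3$, $\sigma>0$ and a vertex $x$. Let $m$ be a large power of two. Let $A$ be the finite part of the graph up to and including generation $m-1$, so that $x\in A$. Let $B$ consist of generation $m$ and everything beyond it.

Given $k$, the informative data of the experiment $(A,B;\sigma^2)$ consist of $2^m$ independent copies of the two-terminal experiment on $Q_m$. For one copy, Theorem 3.2 with $K=4$ and Lemma A.2(3) give $\kappa_N\le p_m^N$, where $p_m=2e^{-m^2/\xi}$. For large $m$ we have $p_m\le1/2$.

Relative entropy is at most $\chi^2$-divergence. By the Peter–Weyl theorem, the mutual information between $k$ and one copy is thus at most

$$
\sum_{N\ge1}(N+1)^2\kappa_N\le Cp_m .
$$

Mutual information is subadditive over conditionally independent observations, so $I(k;Y)\le C2^mp_m$.

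For $N\ge1$, the operator norm of $\mathbb E[\pi_N(k)\mid Y]$ is at most the $L_1$ distance between the posterior and Haar measure. Pinsker's inequality then gives $\kappa_N(A,B;\sigma^2)\le2I(k;Y)$. By Lemmas A.2(3) and A.3,

$$
q(x,B)\le C\,2^m e^{-m^2/\xi}\longrightarrow0\qquad(m\to\infty).
$$

Since $V\setminus B$ is finite, and $\sigma$ and $x$ were arbitrary, the graph is not synchronizable for $SO(d)$. ∎
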